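\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kh}{\widehat{\mathcal{K}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Spurious Second-Order Critical Points of the Variational Quantum Eigensolver on Deep Pauli-Rotation Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Variational Quantum Eigensolver is optimized over the whole unitary group, every suboptimal critical point is a strict saddle, and gradient descent converges linearly from any start within half a spectral gap of the ground energy. We ask whether a circuit of $N$ Pauli rotations with independent angles, applied to $\ket{0^n}$, gains these properties at large depth. First, for every such circuit on $n\ge2$ qubits, at every depth, we construct a Clifford point at which at least half of the tangent directions are lost. For a circuit-dependent Hamiltonian with $n+2$ Pauli terms, this point has zero gradient, positive semidefinite Hessian, and energy one spectral gap above the ground energy. Second, for independent uniformly random Pauli generators and $n^3\le N\le 8^n/n^{10}$, spurious second-order critical points exist with high probability arbitrarily close to the ground energy, for a fixed family of non-interacting Hamiltonians. Third, the scale $8^n$ is sharp for Clifford points of random circuits: once $N\ge 3n8^n$, with high probability no Hamiltonian has a spurious second-order critical Clifford point below its first excited level. This scale is the cube of the Hilbert-space dimension, far above the depths $2^n$ and $4^n$ suggested by dimension counting.
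\end{abstract}

\section{Introduction}

The Variational Quantum Eigensolver (VQE) \cite{peruzzo} estimates the lowest eigenvalue $E_0$ of a Hamiltonian $H$ by tuning the angles of a quantum circuit. A standard circuit on $n$ qubits, with Hilbert-space dimension $D=2^n$, consists of rotations about Pauli strings $P_1,\dots,P_N\in\{I,X,Y,Z\}^{\otimes n}$. Its objective is
\begin{equation}\label{eq:G}
G(\theta)=\bra0U(\theta)^\dagger H\,U(\theta)\ket0,\qquad U(\theta)=e^{-i\theta_NP_N}\cdots e^{-i\theta_1P_1},
\end{equation}
where $\ket0=\ket{0^n}$ and the $N$ angles are independent variables. We call $N$ the depth.

Qin \cite{qin} analyzes the relaxation of \eqref{eq:G} in which each factor ranges over the whole unitary group. With one factor, the relaxation has the \emph{strict saddle property}: each critical point either prepares a ground state or has a negative Hessian eigenvalue. With any number of factors, Riemannian gradient descent converges linearly from every point of energy at most $E_0+\Delta_1/2$, where $\Delta_1$ is the spectral gap. That work uses Pauli-rotation circuits for initialization, with uniformly random generators in its experiments. It relates the relaxation to parameterized circuits through a dimension count, by which $4^n-1$ rotations are needed to reach every unitary.

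It is natural to ask whether these guarantees extend to \eqref{eq:G} itself once $N$ is large enough. Call $\theta$ a \emph{second-order critical point} if $\nabla G(\theta)=0$ and $\nabla^2G(\theta)\succeq0$, and call it \emph{spurious} if moreover $G(\theta)>E_0$. One spurious point rules out the strict saddle property. One with energy at most $E_0+\Delta_1/2$ also rules out the convergence guarantee. Earlier work on this question follows two lines.

\begin{itemize}
\item \textbf{Benign landscapes at large depth.}
\begin{itemize}
\item \textit{Overparameterization.} Ref.~\cite{larocca} associates the disappearance of traps with saturation of the maximal rank of the quantum Fisher information, which is at most $2D-2$. Ref.~\cite{anschuetz} finds a transition in the distribution of local minima in a random-field model. Ref.~\cite{you} proves convergence from a random start for circuits with Haar-random frozen layers. These results describe generic or random parameter values and instances.
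\item \textit{Local surjectivity.} Ref.~\cite{wiedmann} proves the strict saddle property for parameterizations whose derivatives span $\mathfrak{su}(D)$ everywhere. It shows that products of at most $D^2-1$ exponentials fail this condition, and asks whether longer products can satisfy it. For the analogous map from the angles of a robot arm to $\mathrm{SO}(3)$, topology forces the loss of at least one direction \cite{gottlieb}.
\end{itemize}
\item \textbf{Degenerate critical points.}
\begin{itemize}
\item \textit{Special systems.} Ref.~\cite{pechen} exhibits second-order traps in quantum control systems in which certain couplings vanish.
\item \textit{Clifford points.} The closest result is \cite{nemkov}, from which we take the idea of searching among Clifford points. For circuits with $\mathrm{poly}(n)$ parameters, and under barren-plateau assumptions, it finds such points with zero gradient and positive semidefinite Hessian. It uses a union bound over exponentially unlikely nonzero derivatives, so it does not reach the overparameterized regime.
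\end{itemize}
\end{itemize}

We show that spurious points persist well beyond that regime. Our contributions are the following.

\begin{itemize}
\item \textbf{An obstruction at every depth:} For $n\ge2$, no circuit of the form \eqref{eq:G} has the strict saddle property for all Hamiltonians (Theorem~\ref{thm:all}). Every such circuit has a Clifford point at which all its generators are simultaneously real. For a suitable Hamiltonian, this point is spurious at energy $E_0+\Delta_1$.
\item \textbf{A cubic lower bound inside the basin:} For uniformly random generators and $n^3\le N\le 8^n/n^{10}$, the fixed Hamiltonians $-\sum_kZ_k-\epsilon X_1$, $0<\epsilon\le1$, have with high probability a spurious Clifford point within $\epsilon^2/2$ of the ground energy (Theorem~\ref{thm:basin}).
\item \textbf{Sharpness at Clifford points:} For uniformly random generators and $N\ge3n8^n$, with high probability every second-order critical Clifford point of every Hamiltonian prepares an eigenvector (Theorem~\ref{thm:sharp}). Among Clifford points, neither the energy in the first result nor the base $8$ in the second can be improved.
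\end{itemize}

\noindent{\bf Notation}: $\|\cdot\|$ is the operator norm, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are norms of vectors or functions. The gap $\Delta_1$ separates the two smallest distinct eigenvalues of $H$. A \emph{Clifford point} is a $\theta\in\frac\pi4\mathbb Z^N$. The \emph{Fisher rank} at $\theta$ is the real dimension spanned by the vectors $\partial_jU(\theta)\ket0$ after projection onto the orthogonal complement of $U(\theta)\ket0$. Asymptotic notation refers to $n\to\infty$, with absolute implied constants.

\section{Landscape Analysis of Pauli-Rotation Circuits}\label{sec:landscape}

We first describe the circuit near a Clifford point. We then treat arbitrary generators, and after that random ones.

A Pauli string proportional to $X^xZ^z$ has the \emph{label} $p=(x,z)\in V:=\F^{2n}$. Put
\[
[p,p']=x\cdot z'+x'\cdot z,\qquad q(p)=x\cdot z,\qquad L=\{(0,z):z\in\F^n\},
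\]
so that $q(p+p')=q(p)+q(p')+[p,p']$. The string is a real matrix exactly when $q(p)=0$. We call $\tau(p)=(x,q(p))$ its \emph{type}. A string of type $(x,s)$ sends $\ket0$ to $\pm i^s\ket x$.

Conjugation by $e^{\pm i\pi P/4}$ acts on labels as the transvection $T_pu=u+[u,p]p$. These maps are involutions, generate $\Sp:=\mathrm{Sp}(2n,\F)$, and satisfy $AT_pA^{-1}=T_{Ap}$. We also use the bound $|\Sp|\le2^{3n^2}$ and Witt's theorem, by which $\Sp$ is transitive on linearly independent tuples with prescribed products $[\cdot,\cdot]$; see \cite{taylor}.

Let $U_j$ be the product of the first $j$ gates at $\theta$, and let $Q_j=U_{j-1}^\dagger P_jU_{j-1}$. Then
\begin{equation}\label{eq:local}
U(\theta+v)=U(\theta)\,e^{-iv_NQ_N}\cdots e^{-iv_1Q_1}.
\end{equation}
At a Clifford point, each $Q_j$ is a Pauli string up to sign. If $p_j$ is the label of $P_j$ and $b_j=4\theta_j/\pi\bmod2$, then $Q_j$ has the label
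\begin{equation}\label{eq:labels}
y_j=A_{j-1}p_j,\qquad A_j=T_{p_1}^{b_1}\cdots T_{p_j}^{b_j}=T_{y_j}^{b_j}\cdots T_{y_1}^{b_1}.
\end{equation}
The Fisher rank equals the number of distinct types with $x\ne0$ among the $y_j$. This grouping of generators also appears in \cite{wang}.

\subsection{Arbitrary Generators}

\paragraph{Global Landscape Structure.} If the $P_j$ miss many directions, the point $\theta=0$ is already degenerate. The next theorem needs no such assumption. It applies, for instance, to circuits that contain every Pauli string many times.

\begin{theorem}\label{thm:all}
Let $n\ge2$ and $N\ge1$, and let $P_1,\dots,P_N$ be arbitrary Pauli strings. There is a Clifford point $\hat\theta$, obtained by solving $N$ linear equations over $\F$, with the following properties.
\begin{enumerate}
\item \textbf{(Half rank.)} Conjugation by one product of single-qubit phase gates makes all of $Q_1,\dots,Q_N$ real. In particular, the Fisher rank at $\hat\theta$ is at most $D-1$.
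\item \textbf{(Spurious point.)} For some Clifford unitary $C$, the Hamiltonian
\[
H=C\Big(-\sum_{k=1}^nZ_k+\tfrac32(X_1Y_2-Y_1X_2)\Big)C^\dagger
\]
has a unique ground state and gap $\Delta_1=1$, and
\[
G(\hat\theta)=E_0+\Delta_1,\qquad G(\hat\theta+v)\ge G(\hat\theta)-\|v\|_1^4\quad\text{for all }v\in\mathbb R^N.
\]
Hence $\hat\theta$ is a spurious second-order critical point, and no descent is available at third order either.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:all} contains the proof. Fixed Clifford gates and other stabilizer reference states can be absorbed into the $P_j$ and $C$. The rank bound and the spurious point therefore extend to hardware-efficient circuits with CNOT or CZ entanglers and independent angles.

Real symmetric generators span at most $D(D+1)/2-1$ directions of $\mathfrak{su}(D)$, so Pauli generators never give the local surjectivity sought in \cite{wiedmann}. Part 2 needs more than this failure. If only one direction were lost at an excited eigenvector, the remaining ones would meet the real plane of complex multiples of a ground state, and the point would be a strict saddle.

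\subsection{Random Generators}

The point in Theorem~\ref{thm:all} lies outside the basin $\{G\le E_0+\Delta_1/2\}$, and its Hamiltonian depends on the circuit. For random generators, both restrictions can be removed up to a very large depth. Let
\[
H_\epsilon=-\sum_{k=1}^nZ_k-\epsilon X_1,\qquad0<\epsilon\le1.
\]
For $n\ge2$ its gap is $\Delta_1=2$, and the energy of $\ket0$ exceeds $E_0$ by $\sqrt{1+\epsilon^2}-1\le\epsilon^2/2$.

\begin{theorem}\label{thm:basin}
Let $P_1,\dots,P_N$ be independent and uniform in $\{I,X,Y,Z\}^{\otimes n}$, with $n^3\le N\le8^n/n^{10}$. With probability $1-o(1)$, there is a Clifford point $\hat\theta$ with $U(\hat\theta)\propto I$ such that, for $H=H_\epsilon$ and every $\epsilon\in(0,1]$,
\[
\nabla G(\hat\theta)=0,\qquad\nabla^2G(\hat\theta)\succeq0,\qquad G(\hat\theta)-E_0=\sqrt{1+\epsilon^2}-1,\qquad\min_\theta G(\theta)=E_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:basin}. The origin cannot serve as $\hat\theta$, because with high probability it is not even critical once $N\gg2^n$. The following converse, proved in Appendix~\ref{app:sharp}, matches the depth up to a polynomial in $n$.

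\begin{theorem}\label{thm:sharp}
Let $P_1,\dots,P_N$ be independent and uniform in $\{I,X,Y,Z\}^{\otimes n}$, with $N\ge3n8^n$. With probability $1-o(1)$:
\begin{enumerate}
\item For every Hermitian $H$, every second-order critical Clifford point prepares an eigenvector of $H$. If it is spurious, its energy is therefore at least $E_0+\Delta_1$.
\item The minimum Fisher rank over all Clifford points is exactly $D-1$.
\end{enumerate}
\end{theorem}

\paragraph{Mechanism of the Cubic Scale.} Let $\e=(1,0,\dots,0)\in\F^n$. For $x\notin\{0,\e\}$ and $s\in\{0,1\}$, the labels of type $(x,s)$ or $(x+\e,s)$ form a \emph{cell}. There are $D-2$ cells of $D$ labels each, and each of the bits $x_1$ and $z_1$ splits every cell into equal halves. Call a sequence of labels \emph{two-run} if it consists of a run with constant $x_1$ followed by a run with constant $z_1$, where either run may be empty. By Lemma~\ref{lem:hess}, the point in Theorem~\ref{thm:basin} is second-order critical if no $y_j$ has $x=\e$ and the $y_j$ in each cell are two-run.

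Informally, half of all labels are allowed at any moment, while each gate offers one free bit $b_j$. The admissible bit strings thus form a critical branching process in a random environment. A second-moment estimate keeps this process alive for about $D^2$ gates. When it is close to extinction, we revive it by moving $\mathrm{poly}(n)$ cells into their second run. There are about $D$ cells to spend, which gives a lifetime of about $D^3$.

\section{Initialization Near a Spurious Point}

Gradient descent does not move from $\hat\theta$. It also stalls when started nearby, for a time inversely proportional to the initial distance. At a strict saddle, by comparison, an unstable perturbation grows exponentially.

\begin{cor}\label{cor:gd}
Let $\hat\theta$ and $H$ be as in Theorem~\ref{thm:all} or~\ref{thm:basin}. Let $\theta^{t+1}=\theta^t-\mu\nabla G(\theta^t)$ with $0<\mu\le1/(4N\|H\|)$, and suppose that $\sqrt N\|\theta^0-\hat\theta\|_2\le\gamma$. Then
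\[
G(\theta^t)\ge G(\hat\theta)-11\|H\|\gamma^3\qquad\text{for all }t\le1/(4\gamma).
\]
\end{cor}

See Appendix~\ref{app:gd} for the proof. The range of $\mu$ includes the step size $1/((8N+1)\|H\|)$ of \cite{qin}. If independent $\mathcal N(0,\sigma^2)$ angles are added to $\hat\theta$, then $\gamma=2N\sigma$ is valid with probability at least $3/4$, by Markov's inequality.

\section{Conclusion}

The guarantees of \cite{qin} concern the ansatz-free objective, and our results limit their extension to Pauli-rotation circuits with independent angles. For $n\ge2$, no choice of generators and no depth gives the strict saddle property for all Hamiltonians. For random generators, spurious Clifford points below the first excited level disappear only at depth $8^n$, up to factors polynomial in $n$.

We do not claim that these points are local minima, or that a random start is likely to approach them. Theorem~\ref{thm:sharp} covers only Clifford points. It remains open whether some Pauli-rotation circuit has, for every Hamiltonian, no spurious point at all below the first excited level.

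\appendix

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\paragraph{Step 1: A linear system that is always solvable.} Consider the equations
\begin{equation}\label{eq:lin}
[w,p_j]+\sum_{h<j}b_h[p_h,p_j]=q(p_j),\qquad j=1,\dots,N,
\end{equation}
in the unknowns $w\in L$ and $b\in\F^N$. We use a duality argument similar to the one for the all-ones problem \cite{sutner}. Suppose that $c\in\F^N$ annihilates the left-hand sides. Then $\sum_jc_jp_j\in L^\perp=L$, and $\sum_{j>h}c_j[p_h,p_j]=0$ for every $h$. Since $q$ vanishes on $L$,
\[
0=q\Big(\sum_jc_jp_j\Big)=\sum_jc_jq(p_j)+\sum_hc_h\sum_{j>h}c_j[p_h,p_j]=\sum_jc_jq(p_j).
\]
So $c$ also annihilates the right-hand sides, and \eqref{eq:lin} has a solution. Set $\hat\theta_j=\pi b_j/4$.

\paragraph{Step 2: The generators become real.} For $w'\in V$ write $q_{w'}=q+[w',\cdot]$. Then
\begin{equation}\label{eq:qT}
q_{w'}(T_pu)=q_{w'}(u)+[u,p]\big(q_{w'}(p)+1\big).
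\end{equation}
Let $w_j=w+\sum_{h\le j}b_hp_h$. Equation $j$ of \eqref{eq:lin} says that $q_{w_{j-1}}(p_j)=0$. By \eqref{eq:qT} and induction, $q_w\circ A_j=q_{w_j}$. Hence $q_w(y_j)=0$ for every $j$.

Write $w=(0,\zeta)$ and let $C_0=\bigotimes_k\mathrm{diag}(1,i)^{\zeta_k}$. Conjugation by $C_0$ replaces $z_k$ by $z_k+\zeta_kx_k$, so the label of $Q'_j=C_0^\dagger Q_jC_0$ has $q$-value $q_w(y_j)=0$. Thus every $Q'_j$ is real. With $C=U(\hat\theta)C_0$, equation \eqref{eq:local} and $C_0\ket0=\ket0$ give
\[
U(\hat\theta+v)\ket0=C\ket{\phi(v)},\qquad\ket{\phi(v)}=e^{-iv_NQ'_N}\cdots e^{-iv_1Q'_1}\ket0 .
\]
The first derivatives of $\phi$ at $0$ are purely imaginary vectors, which proves part 1.

\paragraph{Step 3: The energy near $\hat\theta$.} Write $C^\dagger HC+n=R+R'$, where $R=\sum_k(I-Z_k)$ and $R'=\frac32(X_1Y_2-Y_1X_2)$. The matrix $R'$ is purely imaginary. On the first two qubits it annihilates $\ket{00}$ and $\ket{11}$, and it has eigenvalues $\pm3$ on the span of $\ket{01},\ket{10}$. The two lowest eigenvalues of $R+R'$ are therefore $-1$ and $0$. Both are simple, and $(R+R')\ket0=0$.

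Let $\xi+i\eta$, with $\xi,\eta$ real, be the part of $\phi(v)$ orthogonal to $\ket0$. The first-order Taylor term of $\phi$ is imaginary, and the remainder has norm at most $\frac12\|v\|_1^2$. So $\|\xi\|_2\le\frac12\|v\|_1^2$. Since $R'$ has zero expectation on real vectors,
\[
G(\hat\theta+v)-G(\hat\theta)\ge2\|\xi\|_2^2+2\|\eta\|_2^2-6\|\xi\|_2\|\eta\|_2\ge-\tfrac52\|\xi\|_2^2\ge-\|v\|_1^4 .
\]
This proves part 2. \qed

\section{Proof of Theorem~\ref{thm:basin}}\label{app:basin}

Let $n$ be large, and extend $p_1,p_2,\dots$ to an infinite sequence of independent uniform labels. Put
\begin{equation}\label{eq:par}
r=100n^2,\qquad\ell=2nr,\qquad m=\lfloor D/n^4\rfloor,\qquad B=\lfloor c_0D^2/r\rfloor,
\end{equation}
where $c_0\in(0,1)$ is the constant of Lemma~\ref{lem:second}. Call a word $(p_1,\dots,p_r)$ \emph{mixing} if, for uniform $b\in\{0,1\}^r$, the product $T_{p_1}^{b_1}\cdots T_{p_r}^{b_r}$ takes each value in $\Sp$ with probability between $(1-2^{-n})/|\Sp|$ and $(1+2^{-n})/|\Sp|$. By Lemma~\ref{lem:mix}, a random word fails to be mixing with probability at most $2^{-4n^2}$.

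\paragraph{Step 1: The cost of a sequence.} For each cell fix a \emph{preferred} value of $x_1$, as supplied by Lemma~\ref{lem:second}. Let $S_0$ be the union of $L$ and the preferred halves. Read the labels $y_1,y_2,\dots$ in order while maintaining a set $S$, initially $S_0$:
\begin{itemize}
\item If $y_j\in S$, do nothing.
\item If $y_j\notin S$ lies in a cell that has not yet been switched, \emph{switch} that cell. This means replacing its half in $S$ by the half on which $z_1=z_1(y_j)$.
\item Otherwise, fail.
\end{itemize}
At all times $0\in S$ and $|S|=D+(D-2)D/2=D^2/2$. The \emph{cost} of a sequence is the number of switches, or $\infty$ after a failure. In a sequence of finite cost, no label has $x=\e$ and the labels in each cell are two-run.

Let $J_t$ be the minimum cost of $(y_1,\dots,y_t)$ over $b\in\{0,1\}^t$. It is nondecreasing in $t$ and depends only on $p_1,\dots,p_t$. A \emph{continuation from $t$} appends further bits to the lexicographically first minimizer. It is \emph{clean} if no new label has $x=\e$, no new label lies in a cell switched by time $t$, and no two distinct new labels share a cell. A clean continuation of length $k$ adds at most $k$ to the cost.

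For fixed new bits, \eqref{eq:labels} is a bijection between the new $p_j$ and the new $y_j$, so the latter are independent and uniform. Given $p_1,\dots,p_t$ with $J_t\le m$, a fixed continuation of length $k\le2r$ therefore satisfies
\begin{equation}\label{eq:clean}
\Pr(\text{not clean})\le k(m+1)/D+k^2/D=O(n^{-2}).
\end{equation}

\paragraph{Step 2: The cost has small increments.} We show that, with probability $1-o(1)$,
\begin{equation}\label{eq:incr}
J_{t+1}\le J_t+\ell\qquad\text{for all }t\le8^n\text{ with }J_t\le m .
\end{equation}
Call a time $s$ \emph{bad} if $J_s\le m$ and fewer than $3/4$ of the continuations of length $2r$ from $s$ are clean. This event is determined by $p_1,\dots,p_{s+2r}$. By \eqref{eq:clean} and Markov's inequality, its probability given $p_1,\dots,p_s$ is $O(n^{-2})\le1/16$. Union bounds show that, with probability $1-o(1)$:
\begin{itemize}
\item time $0$ is not bad;
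\item no $n$ consecutive multiples of $2r$ in $[0,8^n]$ are all bad;
\item any $r$ consecutive labels among the first $2\cdot8^n$ form a mixing word.
\end{itemize}
Fix such a sequence $(p_j)$, and fix $t\le8^n$ with $J_t\le m$. Some $s\in(t-\ell,t]$ is not bad, and $J_s\le m$. Draw a continuation of length $\ell$ from $s$ uniformly at random. Its first $2r$ labels are clean with probability at least $3/4$. Now let $j>s+2r$. If $p_j=0$, then $y_j=0$ causes no violation, so assume $p_j\neq0$.

First condition on all bits outside the window $(s+r,s+2r]$. This fixes $y_h$ for $h\le s+r$, while by mixing $y_j$ takes each value with probability $O(D^{-2})$. So $y_j$ has $x=\e$ or lies in a switched cell with probability $O(m/D)$. It shares a cell with a given $y_h$, $h\le s+r$, with probability $O(1/D)$.

For $s+r<h<j$, condition instead on all bits outside $(s,s+r]$. Then $(y_h,y_j)=(Au,Au')$, where $u,u'$ are fixed and the law of $A$ is at most twice the uniform law on $\Sp$. If $u,u'$ are linearly dependent, this pair causes no violation. Otherwise their orbit contains at least $D^4/4$ pairs by Witt's theorem, and at most $D^3$ of these share a cell. The probability of a violation is again $O(1/D)$.

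The continuation thus fails to be clean with probability at most $\frac14+O(\ell m/D+\ell^2/D)<1$. Hence $J_{t+1}\le J_{s+\ell}\le J_s+\ell\le J_t+\ell$, which is \eqref{eq:incr}.

\paragraph{Step 3: Long stretches are cheap.} We show that, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:long}
\Pr(J_{t+B}\le J_t+r\mid p_1,\dots,p_t)\ge c_1\qquad\text{whenever }J_t\le m .
\end{equation}
For $S\subset V$, $A\in\Sp$ and independent uniform labels $p'_1,p'_2,\dots$, define
\begin{equation}\label{eq:W}
W_k(S,A)=\#\big\{b\in\{0,1\}^k:\ AT_{p'_1}^{b_1}\cdots T_{p'_{j-1}}^{b_{j-1}}p'_j\in S\text{ for all }j\le k\big\}.
\end{equation}
If $|S|=D^2/2$, then $\E W_k(S,A)=1$.

With conditional probability at least $1/2$, the word $p_{t+1},\dots,p_{t+r}$ is mixing and the set $\mathcal B$ of clean continuations of length $r$ has at least $2^{r-1}$ elements. Fix such a word. Each $b\in\mathcal B$ ends with a matrix $A_b\in\Sp$ and a set $S_b$ that differs from $S_0$ in at most $m+r\le2m$ cells. Take $p'_j=p_{t+r+j}$ and let
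\[
W=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}W_B(S_b,A_b),\qquad\text{so that }\E W=1.
\]
Let $\Gamma$ be the subgroup in Lemma~\ref{lem:gamma}. By mixing, the fraction of pairs in $\mathcal B^2$ with $A_{b'}A_b^{-1}\in\Gamma$ is at most $4|\Gamma|/|\Sp|\le D^{-2}$. Lemma~\ref{lem:second} then gives $\E W^2=O(1)$, so $\Pr(W>0)\ge1/\E W^2=\Omega(1)$. If $W>0$, some $b\in\mathcal B$ extends by $B$ further steps without a switch. Then $J_{t+B}\le J_{t+r+B}\le J_t+r$, which proves \eqref{eq:long}.

\paragraph{Step 4: Iteration.} Let $k_*=\lfloor m/(2\ell)\rfloor=\Theta(D/n^7)$. Define stopping times by $t_0=0$ and
\[
t_{k+1}=\min\big(t_k+B,\ \inf\{t:J_t>J_{t_k}+r\}\big).
\]
Then $t_{k_*}\le k_*B\le8^n$ and $J_{t_{k+1}-1}\le J_{t_k}+r$. When \eqref{eq:incr} holds, induction gives $J_{t_k}\le2\ell k\le m$ for all $k\le k_*$.

By \eqref{eq:long}, the event ``$t_{k+1}=t_k+B$ or $J_{t_k}>m$'' has probability at least $c_1$ given the labels up to time $t_k$. The number of $k<k_*$ for which it occurs dominates a binomial variable, so it is at least $c_1k_*/2$ with probability $1-o(1)$. With probability $1-o(1)$ we therefore have $t_{k_*}\ge c_1k_*B/2=\Omega(8^n/n^9)$. This exceeds $N$, and so $J_{N-r}\le m$.

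\paragraph{Step 5: Returning to the identity.} Condition on $p_1,\dots,p_{N-r}$ with $J_{N-r}\le m$. Let $\kappa$ be the probability that some clean continuation of length $r$ ends at $A_N=I$. Choose the last $r$ labels $p_j$ and bits $b_j$ independently and uniformly. The last $r$ labels $y_j$ are then uniform and independent of the bits. With probability $1-o(1)$ they are clean and their reversal is mixing. The two expressions for $A_N$ in \eqref{eq:labels} give
\[
\frac{1-o(1)}{|\Sp|}\le\Pr(\text{clean and }A_N=I)\le\kappa\,\frac{1+2^{-n}}{|\Sp|}+2^{-4n^2}.
\]
Hence $\kappa=1-o(1)$.

For the resulting bits, $U(\theta)$ commutes with every Pauli string up to sign, so it is a Pauli string up to phase. By \eqref{eq:local}, adding $\pi/2$ to $\theta_j$ multiplies $U(\theta)$ by $-iQ_j$ and leaves all bits unchanged. The $y_j$ span the same space as the $p_j$. This space is $V$, since otherwise all $T_{p_j}$ would fix a common nonzero vector and no window would be mixing. Suitable shifts therefore produce $\hat\theta$ with $U(\hat\theta)\propto I$. By Lemma~\ref{lem:hess}(a), $\hat\theta$ is second-order critical for every $\epsilon\in(0,1]$, and its energy is that of $\ket0$.

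\paragraph{Step 6: The ground state is reachable.} We have $N\ge2r+1$. With probability $1-o(1)$, the first and last $r$ labels form mixing words and $p_{r+1}\ne0$. Choose bits for which $y_{r+1}$ is the label of $Y_1$ and $A_N=I$, and shift angles as in Step 5. Varying $\theta_{r+1}$ alone then prepares $\cos\alpha\ket0+\sin\alpha\ket\e$ for any $\alpha$. These states include the ground state of $H_\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Step 1: A first-moment bound.} Call $(S_1,\dots,S_N)$ a \emph{schedule} if each $S_j\subset V$ has at most $D^2/2-1$ nonzero elements. Fix a schedule and count the $b$ with $y_j\in S_j$ for all $j$. We set $b_j=0$ whenever $p_j=0$, which does not affect the labels. Each gate multiplies the expected count by at most $\big(2(D^2/2-1)+1\big)/D^2=1-D^{-2}$. So some Clifford point follows the schedule with probability at most $e^{-N/D^2}$.

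\paragraph{Step 2: Few schedules suffice.} Let $\theta$ be a second-order critical Clifford point that does not prepare an eigenvector, and put $H'=U(\theta)^\dagger HU(\theta)-G(\theta)$. Then $H'\ket0$ is nonzero and orthogonal to $\ket0$. So $\Re\big(i^s\bra0H'\ket d\big)\ne0$ for some $d\ne0$ and $s\in\{0,1\}$. For each of these fewer than $2D$ pairs $(d,s)$, fix in advance a circuit of phase and CNOT gates that preserves $\ket0$ and sends $\ket\e$ to $i^s\ket d$. Conjugate $H'$ and the $Q_j$ by it. This applies a fixed symplectic map to the labels, after which Lemma~\ref{lem:hess}(b) applies.

The labels now lie in the $D-2$ cells and the set $\Sigma$ of that lemma, and they are two-run in each of these $D-1$ sets. For each set, specify the value of $x_1$ in the first run, the value of $z_1$ in the second, and the time at which the second begins. There are $(4N+4)^{D-1}$ specifications. At any time, a specification allows $D/2$ labels from each cell. From $\Sigma$ it allows $D-1$ nonzero labels if the prescribed bit is $0$, and $D/2$ if it is $1$. Since $(D-2)D/2+D-1=D^2/2-1$, each specification defines a schedule.

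Similarly, if the Fisher rank at a Clifford point is at most $D-2$, all labels lie in the union of $L$ and $D-2$ types with $x\ne0$. This gives at most $4^D$ further schedules.

\paragraph{Step 3: Union bound.} None of these schedules depends on $H$. The probability that any of them is followed is at most
\[
\big(2D(4N+4)^{D-1}+4^D\big)e^{-N/D^2}.
\]
This bound decreases in $N$ for $N\ge D^3$. At $N=3nD^3$ it is $o(1)$, because $\ln(4N+4)\le2.5n$ for large $n$. Together with Theorem~\ref{thm:all}, this proves both parts. \qed

\section{Proof of Corollary~\ref{cor:gd}}\label{app:gd}

Every partial derivative of $G$ of order $k$ is at most $2^k\|H\|$ in absolute value. The $k$-th derivative therefore has norm at most $(2\sqrt N)^k\|H\|$ as a multilinear form. Since $\nabla^2G(\hat\theta)\succeq0$, we get $\|I-\mu\nabla^2G(\hat\theta)\|\le1$. For $\gamma_t=\sqrt N\|\theta^t-\hat\theta\|_2$, Taylor expansion of the gradient gives $\gamma_{t+1}\le\gamma_t+\gamma_t^2$. By induction, $\gamma_t\le\gamma+4t\gamma^2\le2\gamma$ for $t\le1/(4\gamma)$. Expanding $G$ itself gives $G(\theta^t)-G(\hat\theta)\ge-\frac86\|H\|(2\gamma)^3\ge-11\|H\|\gamma^3$. \qed

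\section{Auxiliary Material}

\begin{lemma}\label{lem:hess}
Let $Q_1,\dots,Q_N$ be signed Pauli strings with labels $y_j$. Let $H'$ be Hermitian with $\bra0H'\ket0=0$, and let $g(v)$ be its expectation in the state $e^{-iv_NQ_N}\cdots e^{-iv_1Q_1}\ket0$.
\begin{enumerate}
\item[(a)] Let $H'=H_\epsilon+n$ with $0<\epsilon\le1$. If no $y_j$ has $x=\e$ and the $y_j$ in each cell are two-run, then $0$ is a second-order critical point of $g$.
\item[(b)] Suppose that $\Re\bra0H'\ket\e\ne0$ and that $0$ is a second-order critical point of $g$. Then no $y_j$ has type $(\e,1)$. Moreover, the $y_j$ are two-run in each cell, and also in the set $\Sigma$ of labels of type $(0,0)$ or $(\e,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
After changing signs of some $v_j$, we may assume that $Q_j\ket0=i^s\ket x$ whenever $y_j$ has type $(x,s)$. With $\ket u=\sum_jv_jQ_j\ket0$,
\begin{equation}\label{eq:taylor}
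g(v)=2\Im\bra0H'\ket u+\bra uH'\ket u-2\sum_{h<j}v_hv_j\Re\bra0H'Q_jQ_h\ket0+O(\|v\|_1^3\|H'\|).
\end{equation}
The vector $Q_jQ_h\ket0$ is a multiple of $\ket{x(y_h)+x(y_j)}$. If $y_j$ has type $(x,s)$, then $Q_j\ket\e=(-1)^{z_1(y_j)}i^s\ket{x+\e}$. If in addition $y_h$ has type $(x+\e,s')$, it follows that
\begin{equation}\label{eq:pair}
Q_jQ_h\ket0=(-1)^{z_1(y_j)}\,i^{s'-s}\ket\e .
\end{equation}

(a) Here $H'\ket0=-\epsilon\ket\e$ is orthogonal to $\ket u$, so the linear term of \eqref{eq:taylor} vanishes. Let $\alpha_{x,s}$ be the sum of the $v_j$ of type $(x,s)$. Since $H'\succeq2-\epsilon$ on the orthogonal complement of $\ket0$,
\[
\bra uH'\ket u\ge(2-\epsilon)\sum_{x\ne0,\,s}\alpha_{x,s}^2 .
\]
By \eqref{eq:pair}, a pair $h<j$ contributes to the last sum in \eqref{eq:taylor} only if $y_h,y_j$ lie in one cell and differ in $x_1$. The later label $y_j$ then belongs to the second run, so the sign in \eqref{eq:pair} is constant within the cell. The cell contributes $\pm2\epsilon\,\alpha_{x,s}\alpha_{x+\e,s}\ge-\epsilon(\alpha_{x,s}^2+\alpha_{x+\e,s}^2)$. The quadratic term is thus at least $(2-2\epsilon)\sum_{x\ne0,\,s}\alpha_{x,s}^2\ge0$.

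(b) A label of type $(\e,1)$ would give the nonzero partial derivative $2\Re\bra0H'\ket\e$. Next, let $y_h,y_{h'}$ have the same type. The vector with $v_h=1$, $v_{h'}=-1$ and all other entries zero annihilates the quadratic term of \eqref{eq:taylor}. As the Hessian is positive semidefinite, this vector lies in its kernel, so rows $h$ and $h'$ coincide. Hessian entries therefore depend only on the two types. For $h<j$ with types $(x,s)$ and $(x+\e,s)$ in either order, \eqref{eq:pair} gives the entry
\[
2\Re\bra xH'\ket{x+\e}-2(-1)^{z_1(y_j)}\Re\bra0H'\ket\e .
\]
So $z_1(y_j)$ is the same for all such pairs. From the moment at which both types have appeared, every label of either type is the later member of such a pair. This is the two-run property.
\end{proof}

For real functions on $\Sp$ we use $\langle f,g\rangle=\E_Af(A)g(A)$, with $A$ uniform, and the corresponding norm $\|\cdot\|_2$. Let $\Pi_pf(A)=\frac12\big(f(A)+f(AT_p)\big)$, which is an orthogonal projection. Let $Mf(A)=\E_pf(AT_p)$, with $p$ uniform in $V$.

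\begin{lemma}\label{lem:mix}
On functions of mean zero, $\E_p\Pi_p\preceq7/8$, or equivalently $M\preceq3/4$. A uniform word of length $r$ is mixing with probability at least $1-2^{-4n^2}$.
\end{lemma}

\begin{proof}
We use Knabe's squaring method \cite{knabe}. Let $\Lambda=\sum_{p\ne0}(1-\Pi_p)$. In $\Lambda^2$, the terms from pairs with $[p,p']=0$ are products of commuting projections, and hence positive semidefinite. The other pairs are partitioned by the triples $\lambda=\{p,p',p+p'\}$, and each $p\ne0$ lies in $D^2/4$ triples. The transvections of a triple are the three transpositions of a symmetric group on three letters, so their sum has eigenvalues in $\{3,0,-3\}$. Thus $\Lambda_\lambda=\sum_{p\in\lambda}(1-\Pi_p)$ has eigenvalues in $\{0,\frac32,3\}$, and
\[
\Lambda^2\succeq\sum_\lambda(\Lambda_\lambda^2-\Lambda_\lambda)\succeq\frac12\sum_\lambda\Lambda_\lambda=\frac{D^2}8\Lambda .
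\]
The kernel of $\Lambda$ consists of the constants, and $\E_p\Pi_p=1-\Lambda/D^2$. This proves the first claim.

The density of the random product is $f=\Pi_{p_r}\cdots\Pi_{p_1}(|\Sp|\one_{\{I\}})$. So $\E\|f-1\|_\infty^2\le|\Sp|\,\E\|f-1\|_2^2\le|\Sp|^2(7/8)^r\le2^{-13n^2}$. Markov's inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $a(A)=\Pr_u[\tau(Au)=\tau(u)]$ for uniform $u\in V$, and let $\Gamma$ be the subgroup $\{A\in\Sp:\tau\circ A=\tau\}$.
\begin{enumerate}
\item[(i)] $|\Gamma|/|\Sp|\le2^{-n^2}$, and $a\le3/4$ outside $\Gamma$.
\item[(ii)] For each $A$, at most one $p\in V$ satisfies $AT_p\in\Gamma$.
\item[(iii)] For each $A$, we have $\E_p|a(AT_p)-a(A)/2|\le2/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An element of $\Gamma$ preserves $x$. It therefore preserves $[\cdot,w]$ for each $w\in L$, and so it fixes $L$ pointwise. An ordered basis of $L$ has an orbit of size $\prod_{k=0}^{n-1}(2^{2n-k}-2^k)\ge2^{n^2}$. If $A\notin\Gamma$, some coordinate of $\tau\circ A-\tau$ is a nonzero Boolean function of degree at most two. Such a function is nonzero on at least a quarter of $V$.

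(ii) If $p$ and $p'$ both qualify, then $\tau\circ T_p=\tau\circ T_{p'}$. Comparing $x$-parts gives $[u,p]x(p)=[u,p']x(p')$ for all $u$. So either $p=p'$ or $p,p'\in L$. In the latter case, \eqref{eq:qT} gives $[\cdot,p]=[\cdot,p']$, and again $p=p'$.

(iii) Split $a(AT_p)$ according to the value of $[u,p]$. The part with $[u,p]=0$ equals $a(A)/2$ plus half the Fourier coefficient at $p$ of the indicator of $\{u:\tau(Au)=\tau(u)\}$. By Parseval's identity, this coefficient has mean absolute value at most $1/D$. The other part is at most $\Pr_u[\tau(Au+Ap)=\tau(u)]$. Its mean over $p$ is at most $1/D$, because no type contains more than $D$ labels.
\end{proof}

\begin{lemma}\label{lem:second}
There is an absolute constant $c_0\in(0,1)$ such that, for large $n$, the preferred halves defining $S_0$ can be chosen with the following property. Let $S,S'\subset V$ each have size $D^2/2$ and agree with $S_0$ outside at most $2m$ cells. Then, with the notation of \eqref{eq:par} and \eqref{eq:W},
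\[
\E\big[W_B(S,A)\,W_B(S',A')\big]=
\begin{cases}O(1)&\text{if }A'A^{-1}\notin\Gamma,\\ O(D^2)&\text{if }A'A^{-1}\in\Gamma.\end{cases}
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A transfer operator.} For $\omega:V^2\to\mathbb R$, let
\[
\K[\omega]f(A)=\E_p\big[\omega(p,Ap)\,\Pi_pf(A)\big].
\]
Since $AT_pp=Ap$, the multiplier commutes with $\Pi_p$. Hence $\K[\omega]$ is symmetric, and $\omega\le\omega'$ implies $\K[\omega]\preceq\K[\omega']$. Bounding row sums gives $\|\K[\omega]\|\le\max_A\E_p|\omega(p,Ap)|$.

Let $\K=\K_{S,S'}$ correspond to $\omega(p,u)=4\one_S(p)\one_{S'}(u)$. It is positive semidefinite with nonnegative entries, and its row sums $\rho=\K1$ lie in $[0,2]$. The substitution $p'_j\mapsto Ap'_j$ shows that $\E[W_t(S,A)W_t(S',A')]$ is a function $F_t$ of $A'A^{-1}$. Conditioning on $p'_1$ and summing over the two first bits gives $F_t=\K F_{t-1}$. Thus $F_t=\K^t1$.

\textbf{Step 2: Choice of $S_0$.} Let $\K^+$ correspond to $\omega(p,u)=1+\one[\tau(p)=\tau(u)]$. Choose the preferred halves independently and uniformly. For $p,u$ in cells, $\E[4\one_{S_0}(p)\one_{S_0}(u)]$ equals $2$ if their types agree, and is at most $1$ otherwise. Only a fraction $2/D$ of $V$ lies outside the cells. So $\E\K_{S_0,S_0}\preceq\K^++16/D$. Also, changing each of $S,S'$ in at most $k$ cells changes $\K_{S,S'}$ by at most $8k/D$ in norm.

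We use the matrix bounded-differences inequality \cite[Corollary~7.5]{tropp}. It states that if a symmetric $d\times d$ matrix $\Phi$ is a function of independent variables, and changes by at most $\delta_k$ in norm when the $k$-th variable changes, then
\[
\Pr\big(\lambda_{\max}(\Phi-\E\Phi)\ge\beta\big)\le d\exp\Big(-\frac{\beta^2}{8\sum_k\delta_k^2}\Big).
\]
Here $d=|\Sp|$ and $\sum_k\delta_k^2\le64/D$, so the bound is $o(1)$ for $\beta=n^{-4}$. We can therefore fix $S_0$ so that all $S,S'$ in the statement satisfy
\begin{equation}\label{eq:dom}
\K\preceq\K^++O(n^{-4}),\qquad\rho\le1+a+O(n^{-4}).
\end{equation}
The second inequality follows from the first by comparing the diagonal entries $\rho/2+2/D^2$ and $(1+a)/2+1/D^2$.

\textbf{Step 3: A spectral gap outside $\Gamma$.} Let $\Kh$ be the restriction of the matrix $\K$ to $\Sp\setminus\Gamma$. We claim that
\begin{equation}\label{eq:gap}
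\langle f,\Kh f\rangle\le0.9\|f\|_2^2\qquad\text{if $f$ vanishes on $\Gamma$ and has mean zero.}
\end{equation}
Put $\delta=1/100$ and $\mathcal N=\{a\ge\delta\}$. Let $M_0$ retain those entries $(A,AT_p)$ of $M$ for which $|a(AT_p)-a(A)/2|>\delta/3$. Its row sums are $O(1/D)$ by Lemma~\ref{lem:gamma}(iii), and its column sums are at most $1$. So $\|M_0\|=O(D^{-1/2})$. If neither $(A,AT_p)$ nor its transpose is retained, then $a\le2\delta/3$ at both ends. Thus $\one_{\mathcal N}M\le M_0+M_0^\top$ entrywise, and $\|\one_{\mathcal N}M\|=o(1)$.

We have $\K^+=\frac12(1+a+M+M')$, where $M'$ is symmetric, has row sums $a$, and satisfies $0\le M'\le M$ entrywise. Normalize $\|f\|_2=1$ and write $f=f_1+f_2$ with $f_1=\one_{\mathcal N}f$. In $\langle f,Mf\rangle$ and $\langle f,M'f\rangle$, all terms involving $f_1$ are $o(1)$. Moreover, $\langle f_2,1\rangle=-\langle f,\one_{\mathcal N}M1\rangle=o(1)$. Lemmas~\ref{lem:mix} and~\ref{lem:gamma}(i) now give
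\[
\langle f,af\rangle\le\tfrac34\|f_1\|_2^2+\delta,\qquad\langle f,Mf\rangle\le\tfrac34\|f_2\|_2^2+o(1),\qquad\langle f,M'f\rangle\le\delta+o(1).
\]
So $\langle f,\K^+f\rangle\le\frac78+\delta+o(1)$, and \eqref{eq:gap} follows from \eqref{eq:dom}.

\textbf{Step 4: The top eigenvalue.} Let $\sigma=2\one_S-1$ and $\sigma'=2\one_{S'}-1$. Both have mean zero and equal $1$ at $0$, and $\rho(A)-1=\E_p\sigma(p)\sigma'(Ap)$. Transitivity on $V\setminus\{0\}$ gives $\E_A(\rho-1)=O(D^{-2})$. Furthermore,
\[
\E_A(\rho-1)^2=\sum_{\mathcal O}\frac{|\mathcal O|}{D^4}\,\bar\sigma_{\mathcal O}\,\bar\sigma'_{\mathcal O},
\]
where $\mathcal O$ runs over the orbits of $\Sp$ on $V^2$ and $\bar\sigma_{\mathcal O}$ is the average of $\sigma(p)\sigma(u)$ over $\mathcal O$. There are at most $3D^2$ linearly dependent pairs. The others form two orbits, distinguished by $[p,u]$, each of size at least $D^4/4$. The matrix $\big((-1)^{[p,u]}\big)_{p,u}$ has norm $D$, so on each of these two orbits
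\[
\sum_{(p,u)\in\mathcal O}\sigma(p)\sigma(u)=\frac12\sum_{p,u}\big(1\pm(-1)^{[p,u]}\big)\sigma(p)\sigma(u)+O(D^2)=O(D^3).
\]
The same holds for $\sigma'$, and therefore $\E_A(\rho-1)^2=O(D^{-2})$.

Let $\eta$ be the restriction of $\K\one_\Gamma$ to $\Sp\setminus\Gamma$. By Lemma~\ref{lem:gamma}(i),(ii),
\begin{equation}\label{eq:eta}
0\le\eta\le2/D^2,\qquad\|\eta\|_2\le\|\K\|\,\|\one_\Gamma\|_2\le2\cdot2^{-n^2/2}.
\end{equation}
Outside $\Gamma$ we have $\Kh1=\rho-\eta$. Decompose $\Kh$ with respect to the constant function on $\Sp\setminus\Gamma$ and its orthogonal complement. The first diagonal block is $1+O(D^{-2})$, the off-diagonal block has norm $O(1/D)$, and the second diagonal block is at most $0.9$ by \eqref{eq:gap}. So the top eigenvalue is $\lambda=1+O(D^{-2})$, all other eigenvalues lie in $[0,0.9]$, and a unit top eigenvector $\varphi$ satisfies $\langle\varphi,1\rangle\ge1/2$.

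\textbf{Step 5: Pointwise bounds.} Let $\psi=e^{6a}$. By Lemma~\ref{lem:gamma}(iii) and \eqref{eq:dom}, outside $\Gamma$ we have
\[
\Kh\psi\le\frac{1+a}2\big(e^{6a}+e^{3a}\big)+O(n^{-4})\le\big(1+O(n^{-4})\big)\psi .
\]
The last step uses $\ln\frac{1+a}{1-a}\le3a$ on $[0,\frac34]$, which follows from convexity and $\ln7<\frac94$. Since $1\le\psi\le e^6$ and $r=O(n^2)$, we obtain $\|\Kh^t1\|_\infty=O(1)$ for $t\le r$.

For $t\ge r$, Step 4 gives
\[
\big\|\Kh^tf-\lambda^t\langle\varphi,f\rangle\varphi\big\|_\infty\le|\Sp|^{1/2}\,0.9^t\,\|f\|_2\le\|f\|_2 .
\]
Taking $f=1$ and $t=r$ shows that $\|\varphi\|_\infty=O(1)$. Hence $\|\Kh^tf\|_\infty=O(\|f\|_2)$ for $r\le t\le D^2$. We apply the first bound of \eqref{eq:eta} for $t<r$ and the second for $t\ge r$. This yields
\begin{equation}\label{eq:point}
\max_{t\le D^2}\|\Kh^t1\|_\infty=O(1),\qquad\sum_{t\le D^2}\|\Kh^t\eta\|_\infty=O(r/D^2).
\end{equation}

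\textbf{Step 6: Visits to $\Gamma$.} Let $F_{\rm in}$ and $F_{\rm out}$ be the maxima of $F_t$, over $t\le B$, on $\Gamma$ and on its complement. Outside $\Gamma$ we have $F_t\le\Kh F_{t-1}+F_{\rm in}\eta$. By \eqref{eq:point},
\[
F_{\rm out}\le c_2\big(1+F_{\rm in}\,r/D^2\big)
\]
for an absolute constant $c_2$ that does not depend on $c_0$. In a row of $\K$ indexed by $\Gamma$, the diagonal entry is at most $1+2/D^2$. The other entries sum to at most $1$, and by Lemma~\ref{lem:gamma}(ii) they all lie outside $\Gamma$. Since $B\le D^2$, it follows that $F_{\rm in}\le e^2(1+BF_{\rm out})$. For $c_0\le1/(2e^2c_2)$, these two inequalities give $F_{\rm out}=O(1)$ and $F_{\rm in}=O(D^2)$.
\end{proof}

\end{document}
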